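# Boundary Effects in Tikhonov Regularization: A Short Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

Let $f_\lambda$ minimize $\lambda|u|_m^2+|f-u|_0^2$ over $H^m[0,1]$. Utreras showed that if $f\in H^{2m}[0,1]$, $m-1\le k\le 2m-2$, and

$$f^{(i)}(0)=f^{(i)}(1)=0,\qquad m\le i\le k,$$

then, as $\lambda\to0$,

$$|f-f_\lambda|_j^2=O\big(\lambda^{(2k+3-2j)/2m}\big),\qquad j=0,\dots,m.$$

We derive these rates from integration by parts and Taylor's formula, with no spectral theory. The proof covers $0<\lambda\le1$, and the only smoothness it needs is absolute continuity of $f,\dots,f^{(k+1)}$.

## 1. Introduction

Fix an integer $m\ge1$. The space $H^m[0,1]$ consists of the real functions $u$ for which $u,\dots,u^{(m-1)}$ are absolutely continuous and $u^{(m)}\in L^2[0,1]$. We write $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$, and

$$(u,v)_j=\int_0^1u^{(j)}v^{(j)}\,dx,\qquad |u|_j^2=(u,u)_j.$$

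For $\lambda>0$, the Tikhonov regularizer $f_\lambda$ of $f$ is the function attaining

$$\min_{u\in H^m[0,1]}\{\lambda|u|_m^2+|f-u|_0^2\}.\tag{1}$$

Ragozin's estimates [8] give $|f-f_\lambda|_0^2=O(\lambda)$ for $f\in H^m[0,1]$. The order improves to $\lambda^2$ if $f\in H^{2m}[0,1]$ and all of $f^{(m)},\dots,f^{(2m-1)}$ vanish at both end points (Locker and Prenter [7]). Rice and Rosenblatt [9] found, for cubic smoothing splines, that the boundary dominates the error when such conditions fail. The intermediate cases are described by

$$f^{(i)}(0)=f^{(i)}(1)=0,\qquad m\le i\le k,\tag{2}$$

where $k=m-1$ means that nothing is imposed. They are the subject of the main result of [10], Theorem 8 there.

**THEOREM 1 (Utreras).** *Suppose that $m-1\le k\le2m-2$ and that $f\in H^{2m}[0,1]$ satisfies (2). Then, with constants $D_{j,k}$ that do not depend on $\lambda$,*

$$|f-f_\lambda|_j^2\le D_{j,k}\,\lambda^{(2k+3-2j)/2m},\qquad 0\le j\le m,\quad 0<\lambda<2^{-2m}.$$

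The proof in [10], the only one we know for general $m$ and $k$, expands $f$ in eigenfunctions of $(-1)^mD^{2m}$. It relies on Stone's theorem on residues of Green's functions, Birkhoff's eigenvalue asymptotics, and two quoted inequalities for intermediate derivatives. The resulting series are then compared with integrals. We replace all of this by two identities and one elementary lemma, and we quote no result beyond calculus and linear algebra.

The tools are not new. The closest work is that of Eggermont and LaRiccia on smoothing splines, which contains the $\lambda$-dependent norm, the scaling argument for point values, and the quadratic identity for the error [4, (2.2), (2.3), (5.4)]. In the same framework, Kalogridis [5, Corollary 2] integrates by parts $m$ times to obtain the order $\lambda^2$ under the full set of boundary conditions. Energy estimates of this kind are also standard in singular perturbation theory [6], and abstract rates have been deduced from variational inequalities without spectral theory (see [2, 3]). What we add is the observation that, under (2), the integration by parts should stop at the first boundary term that need not vanish. Everything that remains is then bounded by the maximum of a single derivative of the error, and this one bound gives the exact exponent.

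Section 2 contains the two identities and Section 3 the lemma. In Section 4 we combine them to prove Theorem 1 in a slightly stronger form. We close with two complements, on sharpness and on smoothing splines, which the proof does not use.

## 2. The Energy Identity

From now on $m-1\le k\le 2m-2$, the functions $f,\dots,f^{(k+1)}$ are absolutely continuous on $[0,1]$, and (2) holds. In particular $f\in H^m[0,1]$. Put

$$e=f-f_\lambda,\qquad h=\lambda^{1/2m},\qquad E(u)=\big(|u|_0^2+\lambda|u|_m^2\big)^{1/2}.$$

The derivative of the functional in (1) at $f_\lambda$ vanishes in every direction $u\in H^m[0,1]$. Thus $\lambda(f_\lambda,u)_m=(e,u)_0$, that is,

$$(e,u)_0+\lambda(e,u)_m=\lambda(f,u)_m.\tag{3}$$

The choice $u=e$ gives our first identity,

$$E(e)^2=\lambda(f,e)_m.\tag{4}$$

Next let $p=2m-k-2$, so that $0\le p\le m-1$. For $u\in H^m[0,1]$, integrate $(f,u)_m$ by parts $k+1-m$ times. The boundary terms carry the factors $f^{(m)},\dots,f^{(k)}$ and vanish by (2). One more integration by parts gives the second identity,

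$$(-1)^{k+1-m}(f,u)_m=\int_0^1f^{(k+1)}u^{(p+1)}\,dx=\Big[f^{(k+1)}u^{(p)}\Big]_0^1-\int_0^1f^{(k+2)}u^{(p)}\,dx.\tag{5}$$

Consequently

$$|(f,u)_m|\le M\,\|u^{(p)}\|_\infty,\qquad M=|f^{(k+1)}(0)|+|f^{(k+1)}(1)|+\int_0^1|f^{(k+2)}|\,dx.\tag{6}$$

## 3. The Size of the Intermediate Derivatives

The following Sobolev inequalities are classical (cf. [1, 4]). We obtain both from one local estimate.

**LEMMA 2.** *There is a constant $C$, depending only on $m$, such that for $0<\lambda\le1$ and $u\in H^m[0,1]$,*

$$\|u^{(j)}\|_\infty\le C\,h^{-j-1/2}E(u),\qquad 0\le j<m,\tag{7}$$

$$|u|_j\le C\,h^{-j}E(u),\qquad 0\le j\le m.\tag{8}$$

*Proof.* For $j=m$, (8) holds with any $C\ge 1$ by the definition of $E$. So let $j<m$.

Split $v\in H^m[0,1]$ as $P+R$, where $P$ is its Taylor polynomial at $0$ of degree at most $m-1$. Since $R,\dots,R^{(m-1)}$ vanish at $0$ and $R^{(m)}=v^{(m)}$,

$$\|R\|_\infty\le\dots\le\|R^{(m-1)}\|_\infty\le|v|_m.$$

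The polynomials of degree less than $m$ form a finite-dimensional space, so there is a constant $a=a(m)$ with

$$\|P^{(j)}\|_\infty\le a|P|_0\le a(|v|_0+|v|_m).$$

Hence $\|v^{(j)}\|_\infty^2\le b\,(|v|_0^2+|v|_m^2)$, where $b=2(a+1)^2$.

Given an interval $I=[s,s+h]\subset[0,1]$, we apply this to $v(t)=u(s+ht)$ and find

$$h^{2j}\int_I|u^{(j)}|^2\,dx\le h^{2j+1}\max_I|u^{(j)}|^2\le b\int_I\big(u^2+\lambda|u^{(m)}|^2\big)\,dx.\tag{9}$$

Since $h\le1$, every point of $[0,1]$ lies in such an interval, and (7) follows. Adding (9) over the intervals $[(i-1)h,ih]$, $1\le i\le \lfloor 1/h\rfloor$, and the interval $[1-h,1]$ gives $h^{2j}|u|_j^2\le2bE(u)^2$. Thus $C=\sqrt{2b}$ serves in both inequalities. ∎

## 4. The Rates of Convergence

We can now prove the main result.

**THEOREM 3.** *Let $m-1\le k\le2m-2$. Suppose that $f,\dots,f^{(k+1)}$ are absolutely continuous on $[0,1]$ and that (2) holds. Then, with $M$ as in (6) and $C$ as in Lemma 2,*

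$$|f-f_\lambda|_j^2\le C^4M^2\,\lambda^{(2k+3-2j)/2m},\qquad 0\le j\le m,\quad 0<\lambda\le1.$$

*Proof.* Since $2m-p=k+2$, relations (4), (6) and (7) give

$$E(e)^2=h^{2m}(f,e)_m\le h^{2m}M\|e^{(p)}\|_\infty\le CM\,h^{k+3/2}E(e).$$

Thus $E(e)\le CMh^{k+3/2}$, and (8) yields $|e|_j\le C^2Mh^{k+3/2-j}$. Squaring completes the proof. ∎

Every $f\in H^{2m}[0,1]$ has the required smoothness, because $k+1\le2m-1$. Theorem 1 therefore holds with $D_{j,k}=C^4M^2$.

Testing (3) with a function concentrated at an end point shows that the exponents cannot be improved.

**PROPOSITION 4.** *In the setting of Theorem 3, suppose that $f^{(k+1)}(0)\ne0$ or $f^{(k+1)}(1)\ne0$. Then*

$$\liminf_{\lambda\to0}\ \lambda^{-(2k+3-2j)/2m}\,|f-f_\lambda|_j^2>0,\qquad 0\le j\le m.$$

*Proof.* By reflection we may assume $f^{(k+1)}(0)\ne0$. Fix $\Phi\in C^\infty[0,\infty)$ equal to $t^{m+p}/(m+p)!$ near $0$ and to zero for $t\ge1/2$. Its derivatives of order less than $m$, and those of order at least $2m$, vanish at $0$. For $h\le1$ put

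$$u(x)=\Phi^{(m)}(x/h),\qquad \Psi=\Phi+(-1)^m\Phi^{(2m)}.$$

We integrate by parts $m$ times in the term $(e,u)_m$ of (3), and then $j$ times in the opposite direction. No boundary terms arise, so

$$\lambda(f,u)_m=\int_0^1e(x)\Psi^{(m)}(x/h)\,dx=(-h)^j\int_0^1e^{(j)}(x)\Psi^{(m-j)}(x/h)\,dx.$$

Using (5) on the left and the Cauchy–Schwarz inequality on the right, we obtain

$$h^{k+2}\left|f^{(k+1)}(0)+\int_0^hf^{(k+2)}(x)\Phi^{(m+p)}(x/h)\,dx\right|\le h^{j+1/2}\,|\Psi|_{m-j}\,|e|_j.$$

The integral tends to zero with $h$, because $f^{(k+2)}$ is integrable. The assertion follows. ∎

Finally, let $n\ge m$ and $t_i=(2i-1)/2n$, and let the smoothing spline $S_{n,\lambda}$ be the minimizer over $H^m[0,1]$ of

$$\lambda|u|_m^2+\frac1n\sum_{i=1}^n\big(f(t_i)-u(t_i)\big)^2.$$

At the end of [10], the rates of Theorem 1 are predicted for $S_{n,\lambda}$ by treating $f_\lambda$ as an approximation to it; the cubic case goes back to [9]. The argument above applies to $S_{n,\lambda}$ directly. It needs only a comparison of discrete and continuous norms, of the kind used in [8]. We include it to illustrate the method and claim no priority for the estimate.

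**PROPOSITION 5.** *Let $f$ and $k$ be as in Theorem 3. There is a constant $K$, depending only on $m$, such that for $n\ge m$ and $n^{-2m}\le\lambda\le1$,*

$$|f-S_{n,\lambda}|_j^2\le K^2C^4M^2\,\lambda^{(2k+3-2j)/2m},\qquad 0\le j\le m.$$

*Proof.* Now let $e=f-S_{n,\lambda}$. The derivation of (4) gives

$$\frac1n\sum_{i=1}^ne(t_i)^2+\lambda|e|_m^2=\lambda(f,e)_m.\tag{10}$$

A polynomial of degree less than $m$ is determined by its values at the points $\tau_i=(2i-1)/2m$, $1\le i\le m$. The splitting $v=P+R$ of Lemma 2, in which $\|R\|_\infty\le|v|_m$, therefore gives a constant $c=c(m)$ with

$$|v|_0^2\le c\left(\frac1m\sum_{i=1}^mv(\tau_i)^2+|v|_m^2\right),\qquad v\in H^m[0,1].$$

Apply this to $v(t)=e((l+mt)/n)$, for which $v(\tau_i)=e(t_{l+i})$. Multiply by $m/n$ and add over $l=0,\dots,n-m$. The intervals $[l/n,(l+m)/n]$ cover $[0,1]$, and every node and almost every point belongs to at most $m$ of them. Hence

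$$|e|_0^2\le cm\left(\frac1n\sum_{i=1}^ne(t_i)^2+\Big(\frac mn\Big)^{2m}|e|_m^2\right).$$

Since $n^{-2m}\le\lambda$, this and (10) give $E(e)^2\le K\lambda(f,e)_m$ with $K=1+cm^{2m+1}$. The proof of Theorem 3 now applies with this inequality in place of (4). ∎

## References

1. S. Agmon, "Lectures on Elliptic Boundary Value Problems," Van Nostrand, Princeton, NJ, 1965.
2. R. Andreev, Tikhonov and Landweber convergence rates: Characterization by interpolation spaces, arXiv:1503.05742 (2015).
3. R. Andreev, P. Elbau, M. V. de Hoop, L. Qiu, and O. Scherzer, Generalized convergence rates results for linear inverse problems in Hilbert spaces, arXiv:1409.7610 (2014).
4. P. P. B. Eggermont and V. N. LaRiccia, Uniform error bounds for smoothing splines, *in* "High Dimensional Probability," IMS Lecture Notes–Monograph Series, Vol. 51, pp. 220–237, 2006.
5. I. Kalogridis, Asymptotics for M-type smoothing splines with non-smooth objective functions, arXiv:2002.04898 (2020).
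6. J.-L. Lions, "Perturbations singulières dans les problèmes aux limites et en contrôle optimal," Lecture Notes in Mathematics, Vol. 323, Springer, Berlin, 1973.
7. J. Locker and P. M. Prenter, Regularization with differential operators. I. General theory, *J. Math. Anal. Appl.* **74** (1980), 504–529.
8. D. L. Ragozin, Error bounds for derivative estimates based on spline smoothing of exact or noisy data, *J. Approx. Theory* **37** (1983), 335–355.
9. J. Rice and M. Rosenblatt, Smoothing splines: Regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
10. F. I. Utreras, Boundary effects on convergence rates for Tikhonov regularization, *J. Approx. Theory* **54** (1988), 235–249.
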